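# Almost-Linear Time Approximation Schemes for Fractional Packing Problems Defined by (min,+) Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a minimum-weight member of a set family can be found by a dynamic program of size $N$ that uses only minima and sums. We show that a $(1-\epsilon)$-approximate maximum fractional packing of the family, under arbitrary capacities, can be computed deterministically in $N^{1+o(1)}/\epsilon$ time for any $\epsilon\ge N^{-O(1)}$. The packing is returned implicitly, together with a nearly matching dual solution. The dynamic program may have any depth and may contain cycles. The same running time holds for mixed packing and covering when the coefficients and the sizes of the objects are polynomially bounded. As one application, Steiner trees on $k$ terminals in a graph with $n$ vertices and $m$ edges can be fractionally packed in $(3^kn+2^km)^{1+o(1)}/\epsilon$ time.

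## 1 Introduction

A packing problem maximizes a non-negative linear function over $\{x\ge0: Px\le\mathbf 1\}$, where $P$ is non-negative. A mixed packing and covering problem asks for $x\ge0$ with $Px\le\mathbf 1$ and $Cx\ge\mathbf 1$, where $C$ is also non-negative. For explicit matrices with $N$ nonzeroes, near-linear time approximation schemes are well known. For example, Young [26] solves mixed problems in $\tilde O(N/\epsilon^2)$ time, and Allen-Zhu and Orecchia [1] solve packing problems in $\tilde O(N/\epsilon)$ time.

Many important problems are *implicit*. They have a column for every path, tree or cutting pattern, and the columns are reached through an optimization oracle. Lagrangian methods [21, 10] solve a packing problem with $m$ constraints using $\tilde O(m/\epsilon^2)$ oracle calls, which can take quadratic time even when the oracle takes linear time. Chekuri and Quanrud [3] removed the factor $m$ for spanning trees and for intervals, in each case by pairing lazy weight updates with a data structure suited to the problem. They expected many other implicit problems to admit such algorithms, and they asked whether the dependence on $\epsilon$ could be reduced to $1/\epsilon$.

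We address both points for a whole class of oracles, up to a subpolynomial factor. Whenever the oracle is a $(\min,+)$ dynamic program of size $N$, the entire packing problem can be solved in the time of $N^{o(1)}/\epsilon$ evaluations of that program.

Throughout, running times count operations on real numbers, including logarithms and roots. A quantity is *polynomially bounded* if it is at most a fixed power of the input size.

**Dynamic programs.** A *dynamic program* consists of *states*, one of which is the *root*, and *rules*. A rule has a state as its *head* and a list of zero, one or two states as its *children*. A *derivation from $v$* is a finite tree, consisting of a node that carries a rule with head $v$ and a derivation from each child of that rule. If no state is named, the derivation is from the root. The *size* of the program is the number of states and rules. States may depend on each other cyclically, as in the Bellman equations for shortest paths.

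**Packing sets.** Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite ground set, and let each rule be labeled by at most one element. Given element weights $w$, the weight of a derivation is the sum of the weights of its labels, counted with multiplicity. The program *solves* $\mathcal F$ if, for every $w\ge0$, the minimum weight of a derivation equals $\min_{F\in\mathcal F}w(F)$. In particular, every circuit of binary $\min$ and $+$ gates that computes this minimum from the inputs $w_e$ is such a program.

Given capacities $c_e>0$, a *fractional packing* assigns non-negative weights to members of $\mathcal F$ so that the members containing $e$ have total weight at most $c_e$. Its value is the sum of the weights. The dual problem asks for a cheapest *fractional hitting set*: a vector $w\ge0$ with $w(F)\ge1$ for all $F\in\mathcal F$, of cost $\langle c,w\rangle$.

**THEOREM 1.1.** *Suppose we are given a dynamic program of size $N$ that solves $\mathcal F$, positive capacities, and $\epsilon\in(0,1)$ with $1/\epsilon$ polynomially bounded. In $N^{1+o(1)}/\epsilon$ time, a deterministic algorithm computes an implicit fractional packing of $\mathcal F$ and a fractional hitting set, such that the value of the first is at least $1-\epsilon$ times the cost of the second.*

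The packing is described by its value and by a probability for each rule of an expanded program of size $O(N\log N)$. Choosing rules at random from the top down produces a derivation, whose labels contain a member of $\mathcal F$. That member is a sample from the packing.

As far as we know, the best previous bounds at this level of generality were at least quadratic in $N$, even for constant $\epsilon$. The theorem includes approximate maximum flow in directed graphs as a special case, and its proof uses a data structure developed for that problem. We give two further instances.

**COROLLARY 1.1.** *In a directed or undirected graph with $n$ vertices and $m\ge n-1$ edges, and for polynomially bounded $1/\epsilon$, the packing and hitting set of Theorem 1.1 can be computed*

*(a) for Steiner trees connecting a root to $k$ terminals, with edge capacities, in $(3^kn+2^km)^{1+o(1)}/\epsilon$ time;*

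*(b) for simple paths on $k$ vertices, with vertex capacities, in $2^{O(k)}m^{1+o(1)}/\epsilon$ time.*

For fixed $k$, running the algorithm of Garg and Könemann [10] with the standard oracles takes $\tilde O(m^2/\epsilon^2)$ time for either problem.

**Mixed packing and covering.** For a derivation $T$, let the vector $\chi(T)$ count how often each rule is used. Weights $\lambda_T\ge0$ on derivations have *usage* $z=\sum_T\lambda_T\chi(T)$. We can impose arbitrary packing and covering constraints on the usage. This is the usual form of a column-generation LP whose pricing problem is a dynamic program.

**THEOREM 1.2.** *Suppose we are given a dynamic program, an integer $D$, and non-negative matrices $P,C$ whose columns are indexed by rules and whose nonzeroes lie in $[1/U,U]$. Let $N$ be the total number of states, rules, rows and nonzeroes. Let $\epsilon\in(0,1)$, and assume that $U$, $D$ and $1/\epsilon$ are polynomially bounded. In $N^{1+o(1)}/\epsilon$ time, a deterministic algorithm either*

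*(i) computes implicit weights on derivations whose usage satisfies $Pz\le(1+\epsilon)\mathbf 1$ and $Cz\ge\mathbf 1$, or*

*(ii) correctly reports that $Pz\le\mathbf 1$, $Cz\ge\mathbf 1$ has no solution supported on derivations with at most $D$ nodes.*

The derivations in (i) are not required to have at most $D$ nodes.

**COROLLARY 1.2.** *Consider the cutting stock LP with guillotine cuts of an $a\times b$ sheet, where all dimensions and demands are integers. If the demands and $1/\epsilon$ are polynomially bounded in $ab$, a $(1+\epsilon)$-approximation can be computed in $(ab(a+b))^{1+o(1)}/\epsilon$ time.*

**Overview of techniques.** Usage vectors satisfy one conservation equation per state, and so form flows in a hypergraph [18]. One could try to satisfy these equations up to a small relative error, but the errors multiply along a derivation, and derivations can be deep. Depth reduction for circuits [24] does not help, because it increases the size polynomially.

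Instead, we split each derivation into heavy paths [23]. Conservation along heavy paths is ordinary flow conservation in a graph, and we maintain it *exactly*. What remains are equations saying that each light child starts a new heavy path. Here a relative error is harmless, since a root-to-leaf path meets only $O(\log D)$ light children. The expanded program that records this structure is close to the unfolding of a grammar by tree dimension, due to Esparza, Kiefer and Luttenberger [9].

We are left to find a circulation that satisfies side constraints with coefficients of *both signs*, each up to a small fraction of the flow through that constraint. This is componentwise backward error in the sense of Oettli and Prager [20]. These flows are not known in advance, so we learn their scales over $O(\log N)$ phases. Each phase runs $N^{o(1)}/\epsilon$ rounds of a proximal method of multipliers [22] in dual-averaging form [19].

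The rounds are solved only crudely, by augmenting along minimum-ratio cycles as in [6, 5] and updating weights lazily as in [26, 3]. The main point of the analysis is that a single quantity pays both for the errors of the rounds and for their running time.

**Other related work.** Chen, Graur and Sidford [4] approximate directed $k$-commodity flow in $km^{1+o(1)}/\epsilon$ time, and Kolmogorov [15] gives a black-box reduction from maximum multicommodity flow to minimum-cost flow. In those problems the columns are paths, so derivations do not branch. Diakonikolas and Kornowski [7] study packing and covering through matrix-vector products, whereas our matrices may have exponentially many columns. Like Kyng et al. [16], we replace a maximum by a power whose exponent is about $\sqrt{\log N}$.

**Extensions and related problems.** The interval problems of [3] fit Theorem 1.2 when their data are polynomially bounded (Section 4). Spanning trees are not covered, since they have no small $(\min,+)$ circuits [13]. We do not know whether the bound on $D$ can be removed from Theorem 1.2. It is also natural to ask whether $N^{o(1)}$ can be made polylogarithmic, as Wice [25] recently did for minimum-cost flow.

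## 2 Circulation framework

For a matrix $A$, let $|A|$ be the matrix of absolute values of its entries.

**THEOREM 2.1.** *Let $H$ be a strongly connected directed graph. Let $A$ be a matrix whose columns are indexed by arcs and whose nonzeroes have magnitude in $[1/U,U]$. Suppose there are at most $N$ arcs, rows and nonzeroes, and that $U$ and $1/\epsilon>1$ are polynomially bounded in $N$. Let $\mathcal B$ be the set of circulations with all entries in $[1/U,U]$. In $N^{1+o(1)}/\epsilon$ time, a deterministic algorithm returns either a strictly positive circulation $x$ with $Ax\le\epsilon|A|x$, or a* certificate *$y\ge0$ with $\langle y,Au\rangle>0$ for all $u\in\mathcal B$.*

**Preprocessing.** Discard zero rows. For every arc $e$, add three copies of the *trivial row* $-x_e\le0$, and add further copies if necessary so that the number of nonzeroes is $n=\Theta(N)$. Dropping the trivial rows from a certificate leaves a certificate.

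Subdivide each arc into one arc per nonzero in its column. The $n$ arcs are now partitioned into sets $E_i$, one per row, and each arc $e$ has a single coefficient $a_e\ne0$. Define
$$n_i=|E_i|,\qquad d_i(x)=\sum_{e\in E_i}a_ex_e,\qquad m_i(x)=\sum_{e\in E_i}|a_e|x_e .$$
Our goal is $d_i(x)\le\epsilon\, m_i(x)$ for all $i$. We use the parameters
$$W=40n^2U^2,\qquad \Lambda=20\ln W,\qquad k=\max\{4,\lceil\sqrt{\ln n}\,\rceil\},$$
$$Z=4^k\Lambda^2n,\qquad K=(kZ)^{1/k},\qquad \eta=1/\lceil 9K/\epsilon\rceil .$$
Then $Z=n^{1+o(1)}$, $K=n^{o(1)}$ and $1/\eta=n^{o(1)}/\epsilon$. Every $u\in\mathcal B$ has $m_i(u)\in[1/W,W]$.

We also use a barrier $b$, and the sum $\omega$ of the absolute values of the terms of $b'$:
$$b(s)=\frac{s^2}{W^2}+\frac1{Ws}-\ln\frac sW,\qquad \omega(s)=\frac{2s}{W^2}+\frac1{Ws^2}+\frac1s .$$
Note that $b(s)\ge s^2/(2W^2)+1/(Ws)$ and that $s\,\omega(s)$ is convex.

**LEMMA 2.1.** *For $s>0$ and $s^*\in[1/W,W]$,*
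$$b'(s)(s-s^*)-\tfrac14\omega(s)(s+s^*)\ \ge\ \tfrac14 s\,\omega(s)+\frac{s^*}{2s}-4 .$$

*Proof.* Let $p=s/W$, $\zeta=1/(Ws)$ and $R=s^*/s\ge\zeta$. The left side minus $\frac14s\,\omega(s)+\frac12R$ equals
$$\Big(p^2-\tfrac52p\,\frac{s^*}{W}\Big)+\Big(\tfrac34\zeta R-\tfrac32\zeta\Big)+\tfrac14R-\tfrac32\ \ge\ -\tfrac{25}{16}-\tfrac34-\tfrac32\ >\ -4. \qquad\blacksquare$$

**Phases.** A strictly positive circulation $x$ and a vector $y\ge0$ form a *centered pair* if
$$\sum_i n_i\,m_i(x)\,\omega(m_i(x))\le40n, \tag{2.1}$$
$$\sum_i n_i\frac{m_i(u)}{m_i(x)}\le20n+\langle y,Au\rangle\quad\text{for all }u\in\mathcal B. \tag{2.2}$$
Condition (2.1) implies $m_i(x)\ge W^{-2}$. Condition (2.2) says that, on average over the rows, no feasible $u$ is much larger than $x$.

**LEMMA 2.2.** *Given a centered pair $(x_0,y)$, in $n^{1+o(1)}/\epsilon$ time we can compute either a certificate or a centered pair $(x',y')$ with*
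$$d_i(x')\le\eta K\big(2m_i(x_0)+m_i(x')\big)\quad\text{for all }i.$$

*Proof of Theorem 2.1.* Using an in-tree and an out-tree at one vertex, route $U$ units along a closed walk through each arc. This takes linear time and gives a circulation $x^{(0)}$ with entries in $[U,3nU]$. It dominates every $u\in\mathcal B$ and has $m_i(x^{(0)})\in[1/W,W]$, so $(x^{(0)},0)$ is centered.

Apply Lemma 2.2 repeatedly, $J=\lceil3\log_2W\rceil$ times. If no certificate appears, we obtain $x^{(1)},\dots,x^{(J)}$ and return $x=\sum_{j=1}^J2^jx^{(j)}$. Since $m_i(x)\ge2^JW^{-2}\ge m_i(x^{(0)})$,
$$d_i(x)\le\eta K\big(4m_i(x^{(0)})+5m_i(x)\big)\le9\eta K\,m_i(x)\le\epsilon\,m_i(x). \qquad\blacksquare$$

**One phase.** The rest of this section proves Lemma 2.2. Put $r_i=m_i(x_0)$ and normalize:
$$\alpha_i(x)=\frac{d_i(x)}{r_i},\qquad \mu_i(x)=\frac{m_i(x)}{r_i},\qquad \xi_e(x)=\frac{n_i|a_e|x_e}{r_i}\quad(e\in E_i).$$
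Thus $\sum_{e\in E_i}\xi_e=n_i\mu_i$. The regularizer is $h(x)=\sum_e\varphi(\xi_e(x))$, where $\varphi(\xi)=(1+\xi)\ln(1+\xi)-\xi$. For $\xi\ge0$ we have $0\le\varphi(\xi)\le\xi\ln(1+\xi)$.

A phase has $1/\eta$ rounds. Each row keeps a *backlog* $q_{t,i}\ge0$, initially zero. Choosing the circulation $x$ in round $t$ changes the backlog to
$$Q_i(x)=\frac{(q_{t-1,i}+\alpha_i(x))_+}{S_i(x)},\qquad\text{where } S_i(x)=1+\eta\,(1+\mu_i(x)).$$
The denominator forgives a part of the violation that grows with the flow through the row. Round $t$ approximately minimizes $F_t=G_t+M_{t-1}$ over positive circulations, where
$$G_t(x)=\sum_in_i\Big(\frac{S_i(x)\,Q_i(x)^k}{k}+\eta\,\mu_i(x)+\eta\Lambda\,b(m_i(x))\Big),$$
and $M_{t-1}$ is $h$ plus a linear function accumulated in earlier rounds. Every term of $G_t$ is non-negative.

To measure accuracy, give each arc $e\in E_i$ the length $\ell_e(x)=n_i|a_e|\,\nu_i(x)$, where
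$$\nu_i(x)=\frac{\sqrt{\eta\,(1+Q_i(x)^k)}}{r_i}+\eta\Lambda\,\omega(m_i(x)).$$
We call $x$ *stationary* if $\langle\nabla F_t(x),\Delta\rangle\ge-\frac1k\sum_e\ell_e(x)|\Delta_e|$ for every circulation $\Delta$, with entries of either sign. The following subroutine is built in Section 5.

**THEOREM 2.2.** *Let $x$ be a positive circulation. Suppose that $G_t(z)+F_t(x)-F_t(z)\le Z$ for every positive circulation $z$, and that the linear part of $M_{t-1}$ has polynomially bounded coefficients. Then* `descend`$(F_t,x)$ *returns a stationary positive circulation $x'$ with $F_t(x')\le F_t(x)$, in time*
$$\Big(n+\frac{F_t(x)-F_t(x')}{\eta}\Big)\,n^{o(1)} .$$

Once $x_t$ and $q_{t,i}=Q_i(x_t)$ are known, define a linear function $\pi_t$ and two numbers:
$$\pi_t(z)=\eta\sum_in_i\Big(\frac{1+q_{t,i}^k}{2k}\,\mu_i(z)+\frac\Lambda4\,\omega(m_i(x_t))\,m_i(z)\Big),$$
$$\mathrm{err}_t=\pi_t(x_t)+\eta\sum_in_i\frac{1+q_{t,i}^k}{2k},$$
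$$\Omega_t=\sum_i\frac{n_i\,q_{t,i}^k}{k}+\sum_{s\le t}\Big(\mathrm{err}_s+\sum_in_i\,\beta(q_{s-1,i},q_{s,i})\Big).$$
Here $\beta(q,Q)=(q^k-Q^k)/k-Q^{k-1}(q-Q)$, which is non-negative by convexity.

```
phase(x_0, y)
  M_0 ← h,  q_0 ← 0,  y_0 ← y/2
  for t = 1, ..., 1/η
    x_t ← descend(G_t + M_{t-1}, x_{t-1})
    for all rows i
      q_{t,i} ← Q_i(x_t)
      y_{t,i} ← y_{t-1,i} + 2 n_i q_{t,i}^{k-1} / (Λ r_i)
    M_t(·) ← M_{t-1}(·) + ⟨∇G_t(x_t), ·⟩ + π_t(·)
    if Ω_t > 10Λn then return the certificate y_t
  end for
  return (η Σ_{t≥1} x_t, y_{1/η})
```

The first lemma turns stationarity into an inequality between function values.

**LEMMA 2.3.** *For every circulation $z\ge0$,*
$$M_t(z)\ \ge\ M_{t-1}(x_t)+\langle\nabla G_t(x_t),x_t\rangle-\mathrm{err}_t\ \ge\ M_t(x_t)-2\,\mathrm{err}_t .$$

*Proof.* Fix $e\in E_i$, and write $\xi=\xi_e(x_t)$ and $\xi'=\xi_e(z)$. By the AM-GM inequality,
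$$\frac1k\sqrt{\eta(1+q_{t,i}^k)}\;|\xi'-\xi|\ \le\ \frac{(\xi'-\xi)^2}{2(1+\xi+\xi')}+\frac{\eta(1+q_{t,i}^k)}{2k^2}(1+\xi+\xi').$$
Since $\varphi''(s)=1/(1+s)$, the first term on the right is at most $\varphi(\xi')-\varphi(\xi)-\varphi'(\xi)(\xi'-\xi)$. For the barrier part of the lengths, use $1/k\le1/4$ and $\sum_{e\in E_i}|a_e||z_e-x_{t,e}|\le m_i(z)+m_i(x_t)$. Summing over all arcs, and recalling that $M_{t-1}-h$ is linear, we get
$$\frac1k\sum_e\ell_e(x_t)|z_e-x_{t,e}|\ \le\ M_{t-1}(z)-M_{t-1}(x_t)-\langle\nabla M_{t-1}(x_t),z-x_t\rangle+\mathrm{err}_t+\pi_t(z).$$
By stationarity, the left side is at least $-\langle\nabla G_t(x_t)+\nabla M_{t-1}(x_t),z-x_t\rangle$. Rearranging gives the first inequality. The second follows from $\pi_t(x_t)\le\mathrm{err}_t$. ∎

The next lemma shows that the errors pay for themselves.

**LEMMA 2.4.** *After round $t$, every $u\in\mathcal B$ satisfies*
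$$\Omega_t+\frac{\eta\Lambda}2\sum_{s\le t}\sum_in_i\frac{m_i(u)}{m_i(x_s)}\ \le\ 10\Lambda n+\frac\Lambda2\langle y_t,Au\rangle .$$

*Proof.* Apply the first inequality of Lemma 2.3 with $z=u$ in round $t$, and with $z=x_{s+1}$ in each round $s<t$. Since $M_0(x_1)\ge0$, adding these inequalities and expanding $M_t(u)$ gives
$$\sum_{s\le t}\Big(\langle\nabla G_s(x_s),x_s-u\rangle-\mathrm{err}_s-\pi_s(u)\Big)\le h(u). \tag{2.3}$$

Fix $s$ and $i$. Write $q=q_{s-1,i}$ and $Q=q_{s,i}$. Let $\alpha,\mu,m$ be the values of $\alpha_i,\mu_i,m_i$ at $x_s$, and let starred letters be their values at $u$. The contribution of $(s,i)$ to (2.3) is $n_i(X_1+X_2+X_3)$, where
$$\begin{aligned}
X_1&=Q^{k-1}(\alpha-\alpha^*)-\eta\,(1-\tfrac1k)\,Q^k(\mu-\mu^*),\\
X_2&=\eta(\mu-\mu^*)-\eta\,\frac{(1+Q^k)(1+\mu+\mu^*)}{2k},\\
X_3&=\eta\Lambda\Big(b'(m)(m-m^*)-\tfrac14\omega(m)(m+m^*)\Big).
\end{aligned}$$
By the definition of $Q$, either $Q=0$ or $\alpha=Q-q+\eta(1+\mu)Q$. In both cases
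$$X_1\ \ge\ \frac{Q^k-q^k}k+\beta(q,Q)-Q^{k-1}\alpha^*+\eta\,\frac{Q^k(1+\mu+\mu^*)}k .$$
In $X_2$ we use $\mu-\mu^*\ge(1+\mu+\mu^*)/k-1-2\mu^*$, and in $X_3$ we use Lemma 2.1. Altogether,
$$\begin{aligned}
X_1+X_2+X_3\ \ge\ &\frac{Q^k-q^k}k+\beta(q,Q)+\eta\Big(\frac{(1+Q^k)(1+\mu)}{2k}+\frac\Lambda4\,m\,\omega(m)\Big)\\
&+\frac{\eta\Lambda m^*}{2m}-Q^{k-1}\alpha^*-\eta\,(2\mu^*+1+4\Lambda).
\end{aligned}$$
When multiplied by $n_i$ and summed over $s$ and $i$, the first line is exactly $\Omega_t$. Let $R=\sum_in_i\mu_i(u)$. Since $\eta t\le1$, (2.3) shows that the left side of the lemma is at most
$$h(u)+2R+5\Lambda n+\tfrac\Lambda2\langle y_t-y_0,Au\rangle .$$

Finally, $r_i\ge W^{-2}$ gives $1+\xi_e(u)\le W^4$. Hence $h(u)+2R\le(4\ln W+2)R\le\Lambda R/4$. By (2.2), this is at most $5\Lambda n+\frac\Lambda2\langle y_0,Au\rangle$. ∎

The same quantity $\Omega_t$ bounds the total decrease in the objectives, and with it the running time.

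**LEMMA 2.5.** *If round $t$ is started, then for every positive circulation $z$,*
$$\sum_{s<t}\big(F_s(x_{s-1})-F_s(x_s)\big)+\big(F_t(x_{t-1})-F_t(z)\big)+G_t(z)\ \le\ Z .$$

*Proof.* By Lemma 2.3, $M_s$ is nowhere more than $2\,\mathrm{err}_s$ below $M_s(x_s)$. Also $M_0=h\ge0$. So the left side is at most
$$h(x_0)+G_1(x_0)+\sum_{s<t}\big(G_{s+1}(x_s)-G_s(x_s)+2\,\mathrm{err}_s\big). \tag{2.4}$$
At $x_0$ we have $\mu_i=1$, $Q_i\le1$ and $b(r_i)\le r_i\,\omega(r_i)+3\ln W$. By (2.1),
$$h(x_0)+G_1(x_0)\le n\ln(1+n)+2n+\Lambda(40+3\ln W)n\le\Lambda^2n .$$

Now fix $s$ and $i$. Let $q,Q$ be as in the previous proof, and let $S=S_i(x_s)$, $\theta=Q-q$ and $f(p)=(p_+)^k/k$. Repeating $x_s$ in round $s+1$ would give the backlog $(Q+\theta/S)_+$. This is immediate if $Q>0$. If $Q=0$, then $\alpha_i(x_s)\le0$ and both quantities vanish. So row $i$ contributes to $G_{s+1}(x_s)-G_s(x_s)$ the amount $n_i$ times
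$$S\big(f(Q+\theta/S)-f(Q)\big)\le f(Q+\theta)-f(Q)=\big(f(Q)-f(q)\big)+\big(f(Q+\theta)-2f(Q)+f(Q-\theta)\big).$$
The inequality uses convexity and $S\ge1$.

Let $p=\max\{q,Q\}$. The second difference above is at most $(k-1)(2p)^{k-2}\theta^2$. On the other hand, $\beta(q,Q)$ is the integral of $|q-v|f''(v)$ over the interval between $q$ and $Q$. The half of this interval nearer to $p$ gives $\beta(q,Q)\ge(k-1)(p/2)^{k-2}\theta^2/8$. Hence the second difference is at most $4^k\beta(q,Q)$.

The terms $f(Q)-f(q)$ telescope, so the sum in (2.4) is at most $4^k\Omega_{t-1}$. Since round $t$ is started, $\Omega_{t-1}\le10\Lambda n$. Therefore (2.4) is at most $\Lambda^2n+10\cdot4^k\Lambda n\le Z$. ∎

*Proof of Lemma 2.2.* We check the hypotheses of Theorem 2.2 by induction on $t$. The first follows from Lemma 2.5, because the earlier decreases are non-negative. It also gives $G_t(x_t)\le Z$. Hence $q_{t,i}\le K$, and $m_i(x_t)$ and $1/m_i(x_t)$ are bounded by a polynomial independent of $t$. So the linear functions added to $M$ have polynomially bounded coefficients, which is the second hypothesis.

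By Lemma 2.5, the decreases over all rounds sum to at most $Z$. The phase therefore takes $(n+Z)\,n^{o(1)}/\eta=n^{1+o(1)}/\epsilon$ time.

If $\Omega_t>10\Lambda n$, then $y_t$ is a certificate by Lemma 2.4. Otherwise the phase returns the average $x'$ of the circulations $x_t$. Lemma 2.4 and the convexity of $1/s$ give (2.2). The bound $\sum_t\mathrm{err}_t\le10\Lambda n$ and the convexity of $s\,\omega(s)$ give (2.1).

Finally, the definition of the backlog gives
$$\alpha_i(x_t)\le q_{t,i}-q_{t-1,i}+\eta K(1+\mu_i(x_t)).$$
Averaging over the $1/\eta$ rounds yields $\alpha_i(x')\le\eta K(2+\mu_i(x'))$. ∎

## 3 Packing derivations of a dynamic program

We prove Theorem 1.2 with a more informative second outcome:

> (ii′) The algorithm returns $y,y'\ge0$ such that $\langle y,Pz-\mathbf 1\rangle>\langle y',Cz-\mathbf 1\rangle$ whenever $z$ is the usage of weights that sum to at most $NU$ and are supported on derivations with at most $D$ nodes.

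This implies (ii). Indeed, a derivation that contributes to a covering row contributes at least $1/U$ per unit of weight. From an exact solution we can therefore keep weight at most $U$ for each covering row and discard the rest. The result is an exact solution of total weight at most $NU$, which contradicts (ii′).

**The leveled program.** Let $L=\lceil\log_2D\rceil$. Make a copy $(v,j)$ of each state $v$ for every *level* $j=0,\dots,L$. The new root is the copy of the root at level $L$.

A rule with at most one child is copied within each level. A rule with head $v$ and children $v_1,v_2$ gets two copies with head $(v,j)$, for each $j\ge1$. The first has the *heavy* child $(v_1,j)$ and the *light* child $(v_2,j-1)$. In the second, the roles of $v_1$ and $v_2$ are exchanged. An only child counts as heavy. Copies of a rule inherit its columns of $P$ and $C$.

Every leveled derivation projects to an original one. Conversely, a derivation from $v$ with at most $2^j$ leaves lifts to a derivation from $(v,j)$: at each branching, declare a child with no more leaves than its sibling to be light. In particular, every derivation with at most $D$ nodes lifts.

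We keep only the leveled rules that occur in some derivation with at most $D$ nodes, and the states they mention. These can be found in $\tilde O(N)$ time. Knuth's algorithm [14] gives the smallest size of a derivation from each state. Dijkstra's algorithm then gives, for each state, the fewest nodes needed outside a subtree at that state. Here a move from a head to a child costs one plus the smallest size at the other child, if there is one. If no rule survives, only $z=0$ has to be considered and the problem is trivial.

**The network.** The graph $H$ has the remaining states and a *hub* as its vertices. It has three kinds of arcs.

- Each rule is an arc from its head to its heavy child, or to the hub if it has no children.
- A *supply arc* $s_v$ goes from the hub to each state $v$ that is the root or a light child of some rule.
- A loop $o$ at the hub represents the constant $1$.

Each rule lies on a heavy path of a surviving derivation. That path can be entered by a supply arc and it ends at the hub, so $H$ is strongly connected.

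Let $\mathrm{dem}_v(x)$ be the total flow on rules whose light child is $v$. With $\epsilon'=\epsilon/(20(L+1))$, let $Ax\le0$ be the system
$$Px\le(1+\epsilon')\,x_o\mathbf 1,\qquad x_o\mathbf 1\le Cx,\qquad x_{s_v}=\mathrm{dem}_v(x)\ \text{ for every light child }v. \tag{3.1}$$
Each equation is written as two inequalities. The graph and the system have size $O(N\log N)$. We apply Theorem 2.1 with accuracy $\epsilon'$ and a sufficiently large polynomial in place of $U$. This takes $N^{1+o(1)}/\epsilon$ time, and the next two lemmas handle its two outcomes.

**LEMMA 3.1.** *A strictly positive circulation $x$ with $Ax\le\epsilon'|A|x$ yields outcome (i).*

*Proof.* Scale $x$ so that $x_o=1$. Every inequality in (3.1) holds up to the factor $\gamma=(1+\epsilon')/(1-\epsilon')$.

Generate a random derivation from the top down, choosing at each state a rule $\rho$ with probability proportional to $x_\rho$. Let $\sigma$ be the flow on the supply arc of the root, and let $z$ be $\sigma$ times the vector of expected rule counts. We claim that on level $j$, the vectors $z$ and $x$ agree up to a factor of $\gamma^{L-j}$ in each coordinate.

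Following heavy children within level $j$ is a Markov chain. All its arcs have positive probability and every state can reach the hub, so the chain is absorbed at the hub. Let $\Pi_j\ge0$ be the matrix that maps the mass started at each state to the expected flow on each rule. The conservation equations of an absorbing chain have a unique solution, and $x$ satisfies them exactly. Hence on level $j$, the vector $x$ equals $\Pi_j$ applied to the supplies $x_{s_v}$.

On level $L$ the only supply is $\sigma$, so $z=x$ there. On a level $j<L$, the vector $z$ equals $\Pi_j$ applied to the numbers $\mathrm{dem}_v(z)$, which depend only on level $j+1$. By induction, these are within a factor $\gamma^{L-j-1}$ of $\mathrm{dem}_v(x)$, and so within $\gamma^{L-j}$ of $x_{s_v}$. Since $\Pi_j\ge0$, the claim follows.

In particular, the random derivation has finite expected size, and $z$ is the usage of the weights $\lambda_T=\sigma\Pr[T]$. We have $Pz\le\gamma^{L+2}\mathbf 1$ and $Cz\ge\gamma^{-L-1}\mathbf 1$. Multiplying $\sigma$ by $\gamma^{L+1}$ gives (i), because $\gamma^{2L+3}\le e^{9(L+1)\epsilon'}\le1+\epsilon$. ∎

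**LEMMA 3.2.** *A certificate for (3.1) yields outcome (ii′).*

*Proof.* Let $y$ and $y'$ be the entries of the certificate on the packing and covering rows. Take weights as in (ii′), with usage $z$, and lift their derivations. Let $N'$ be the number of surviving rules. For each such rule, add weight $\epsilon'/(N'UD)$ to one derivation that contains it and has at most $D$ nodes.

Let $u$ be the resulting usage on the rule arcs. Put $\mathrm{dem}_v(u)$ on the supply arc of each light child $v$, the total weight on the supply arc of the root, and $1$ on the loop. Every node of a derivation is its root, a heavy child or a light child, so $u$ is a circulation. Its entries and their reciprocals are polynomially bounded, so $u\in\mathcal B$.

The equations in (3.1) hold exactly at $u$. Moreover, $Pu\le Pz+\epsilon'\mathbf 1$ and $Cu\ge Cz$. Therefore
$$0<\langle y,Pu-(1+\epsilon')\mathbf 1\rangle+\langle y',\mathbf 1-Cu\rangle\le\langle y,Pz-\mathbf 1\rangle-\langle y',Cz-\mathbf 1\rangle . \qquad\blacksquare$$

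This completes the proof of Theorem 1.2.

## 4 Packing sets

For Theorem 1.1 we must remove the assumptions on $D$ and $U$. Call a state *free* if it has a derivation without labels. Free states can be found in linear time. Give each of them a new rule with no label and no children. This does not change which multisets of labels can be derived. Apart from the size bound, the next lemma is a standard observation about $(\min,+)$ circuits; compare [12].

**LEMMA 4.1.** *If the program solves $\mathcal F$, then the labels of every derivation contain a member of $\mathcal F$. Every inclusion-minimal $F\in\mathcal F$ is the multiset of labels of a derivation with at most $6N^2$ nodes.*

*Proof.* For the first claim, give weight $0$ to the labels of the derivation and weight $1$ to all other elements.

For the second, give weight $1$ to the elements of $F$ and weight $|F|+1$ to the others. An optimal derivation has weight $|F|$, so its labels lie in $F$. They contain $F$ by the first claim, so each appears exactly once. In particular $|F|\le N$.

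Take a smallest derivation with these labels, and call a node *active* if its subtree contains a label. An inactive subtree is a single node, thanks to the new rules. At most $2|F|$ nodes are labeled or have two active children. The other active nodes form chains, each directly above one of these nodes. No head repeats within a chain, since we could cut out the part between the repetitions. There are fewer than $N$ states, so at most $2N^2$ nodes are active and at most $6N^2$ nodes exist in all. ∎

*Proof of Theorem 1.1.* Assume $\epsilon\le1/4$. Ignore elements that label no rule, so that at most $N$ remain. Compute $\max_{F\in\mathcal F}\min_{e\in F}c_e$ by binary search over the capacities. Each test deletes some rules and asks whether a derivation still exists. Scale the capacities so that this number is $1$. Then the optimum is at least $1$. It is at most $N$, because the elements of capacity at most $1$ meet every member.

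Call $e$ *small* if $c_e<\epsilon/N$, and *large* if $c_e>N$. Delete all rules with small labels. For each element $e$ that is neither small nor large, form a packing row with entry $1/c_e$ on the rules labeled $e$. Add a new root with one rule leading to the old root. For a target value $\tau\in[1/2,3N]$, form a single covering row with entry $1/\tau$ on this rule. Run the algorithm of Section 3 with $D=6N^2+1$ and $U=3N/\epsilon$.

In outcome (i), divide the weights by $1+\epsilon$, and let each derivation stand for a member of $\mathcal F$ contained in its labels. The value is at least $\tau/(1+\epsilon)$, and the capacities of all elements that are not large are respected. The latter forces the value to be at most $N$, so the large capacities are respected too.

In outcome (ii′), let $F$ be a minimal member with no small element. At least one such member exists. Take its derivation from Lemma 4.1 with weight $\tau$. With $y_e=0$ for elements that have no row, (ii′) reads
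$$\tau\sum_{e\in F}y_e/c_e>\sum_ey_e .$$
In particular $y\ne0$. Put $w_e=1$ for small elements, and $w_e=\tau y_e/(c_e\sum_fy_f)$ for the others. This is a fractional hitting set of cost at most $\tau+\epsilon$.

By weak duality, $\tau=1/2$ gives outcome (i). Any $\tau\ge2N$ gives outcome (ii′). Bisection with $O(\log(N/\epsilon))$ runs therefore finds targets $\tau<\tau'\le(1+\epsilon)\tau$ with outcomes (i) and (ii′), respectively. The resulting value and cost differ by a factor of at most $(1+\epsilon)(1+3\epsilon)$. Rescaling $\epsilon$ finishes the proof. ∎

*Proof of Corollary 1.1.* For (a), we use the recurrence of Dreyfus and Wagner [8]. There is a state $(v,X)$ for each vertex $v$ and each nonempty set $X$ of terminals. For each arc $vw$, this state has a rule labeled $vw$ with child $(w,X)$. The two directions of an undirected edge share a label. For each split of $X$ into nonempty parts $Y$ and $X\setminus Y$, it has a rule with children $(v,Y)$ and $(v,X\setminus Y)$. Each state $(t,\{t\})$ has a childless rule. The size is $O(3^kn+2^km)$.

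For (b), we use color-coding [2]. It constructs $2^{O(k)}\log n$ colorings of the vertices with $k$ colors, such that any $k$ vertices get distinct colors in one of them. A state records a coloring, the last vertex of a path, and the set of colors used. A rule is labeled by that vertex and moves to a predecessor, or stops if only one color is left. The size is $2^{O(k)}m\log n$. ∎

*Proof of Corollary 1.2.* Following Gilmore and Gomory [11], the states are the rectangles with integer sides that fit in the sheet. A rule cuts a rectangle in two, declares it an item of its own dimensions, or discards it. There are $O(ab(a+b))$ rules, and every derivation has $O(ab)$ nodes. Covering rows express the demands, and one packing row on a new root rule bounds the number of sheets. Apply Theorem 1.2 and bisect on that bound. ∎

**Intervals.** The interval packing problem with additional constraints from [3, Section 4.1] has the same form. The nodes of the range tree are states, and the rule at a leaf uses the capacity of its point. An interval $I$ of size $d_I$ is a root rule followed by $O(\log N)$ rules that join its canonical subtrees. The weight of this derivation represents $d_Ix_I$. The additional packing rows, and a covering row for the objective, are placed on the root rules. For polynomially bounded integer data, Theorem 1.2 gives an almost-linear running time with dependence $1/\epsilon$.

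## 5 Lazy descent

It remains to prove Theorem 2.2. We use the following result of Chen, Kyng, Liu, Meierhans and Probst Gutenberg.

**THEOREM 5.1** ([5, Section 3]). *Consider a graph with $n$ arcs, lengths $\hat\ell_e>0$, gradients $\hat g_e$ and a circulation $x$, together with parameters $\psi\in[n^{-o(1)},1]$ and $\Gamma\in[n^{-O(1)},1]$. Assume that $\hat\ell_e$, $1/\hat\ell_e$ and $|\hat g_e|$ remain polynomially bounded, and write $\|\Delta\|=\sum_e\hat\ell_e|\Delta_e|$. For some $\kappa=n^{-o(1)}\le1$, a deterministic data structure maintains $x$ under two operations.*

- `update`$(e)$ *reveals $x_e$ and accepts new values for $\hat\ell_e$ and $\hat g_e$.*
- `step`$()$ *either certifies that $\langle\hat g,\Delta\rangle\ge-\psi\|\Delta\|$ for all circulations $\Delta$, or adds to $x$ a circulation $\Delta$ with $\|\Delta\|=\Gamma$ and $\langle\hat g,\Delta\rangle\le-\kappa\psi\Gamma$. It then lists some arcs. On each unlisted arc $e$, the flow is within $\Gamma/\hat\ell_e$ of its value when $e$ was last listed or updated.*

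*A polynomially long sequence of $s$ steps and $p$ updates lists $s\,n^{o(1)}$ arcs in total and takes $(n+s+p)\,n^{o(1)}$ time.*

This is their fully dynamic minimum-ratio cycle structure, with the dynamic-tree wrapper that maintains the flow ([5, Definition 3.7 and Theorem 3.8], restated in [17, Section 2.2]). Our wording differs in one respect. Their wrapper is stated with updates only to arcs that were just listed, which is all their application needs. The underlying cycle structure allows the length and gradient of any arc to change [5, Informal Definition 1.3]. An unlisted arc is updated just like a listed one: its flow is read from the dynamic trees and its recorded movement is reset.

**The algorithm.** We drop the round index and write $F=G+M$. Set
$$\psi=\frac1{4k},\qquad \delta=\frac{\kappa}{200k^2},\qquad \Gamma=\delta\eta .$$
For each arc we remember its flow $\bar x_e$ at its last update. For each row we keep a *snapshot* $\hat x$ of the flows on $E_i$, and we write $\hat\nu_i=\nu_i(\hat x)$. The data structure holds
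$$\hat\ell_e=\ell_e(\hat x),\qquad \hat g_e=\partial_eG(\hat x)+\partial_eM(\bar x).$$
Here $\partial_eG$ depends only on the row of $e$, and $\partial_eM$ depends only on the flow on $e$. To *refresh* a row is to take a new snapshot and update all its arcs.

```
descend(F, x)
  initialize the data structure and refresh every row
  while step() changes x
    update every listed arc
    for each row i that contains a listed arc
      if  ν̂_i · Σ_{e∈E_i} |a_e| |x̄_e − x̂_e| > Γ  then refresh row i
  end while
  return x
```

The sum in the test is maintained in constant time per update.

**LEMMA 5.1.** *Suppose that every snapshot was taken at a positive circulation with $G\le Z$. Let $z$ be the current circulation or any point on the segment traversed by the next step. Then $z$ is strictly positive, and every arc satisfies*
$$\ell_e(z)\ge\tfrac12\hat\ell_e,\qquad |\partial_eF(z)-\hat g_e|\le\tfrac12\kappa\psi\,\hat\ell_e .$$

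*Proof.* Fix a row $i$, and let $\rho=\sum_{e\in E_i}|a_e||z_e-\hat x_e|$. The guarantee on unlisted arcs and the length of one step give $\hat\ell_e|z_e-\bar x_e|\le2\Gamma$. Since $\hat\ell_e=n_i|a_e|\hat\nu_i$, this and the refresh test imply
$$\rho\le3\delta\eta/\hat\nu_i . \tag{5.1}$$
We consider the three nonlinear parts of $F$ in turn. Hats denote values at the snapshot.

*The barrier.* Since $\hat\nu_i\ge\eta/\hat m_i$, (5.1) gives $|m_i(z)-\hat m_i|\le3\delta\hat m_i$. Applied to the trivial rows, this shows that $z>0$, because all pieces of a subdivided arc carry the same flow. Each term of $b'$ and of $\omega$ is a multiple of a power with exponent in $[-2,1]$, so it changes by a relative amount of at most $7\delta$. The barrier therefore contributes a gradient error of at most $7\delta\,n_i|a_e|\,\eta\Lambda\,\omega(\hat m_i)$.

*The backlog.* Let $\hat Y=1+\hat Q_i^k$. From $G\le Z$ we have $\hat Q_i\le K\le1/\eta$. The numerator of $Q_i$ changes by at most $\rho/r_i$. Its denominator changes by at most $\eta\rho/r_i$ and is at least $1$. Using (5.1) and $\hat\nu_i\ge\sqrt{\eta\hat Y}/r_i$, we get
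$$|Q_i(z)-\hat Q_i|\le(1+\eta\hat Q_i)\,\frac{\rho}{r_i}\le6\delta\sqrt{\eta/\hat Y}.$$
The function $\ln(1+Q^k)$ is $k$-Lipschitz, so $1+Q^k$ stays within a factor $2$ of $\hat Y$ over this range. The backlog part of $\partial_eG$ is
$$\frac{n_i}{r_i}\Big(a_eQ^{k-1}-\eta\,(1-\tfrac1k)\,|a_e|\,Q^k\Big).$$
Its derivative with respect to $Q$ has magnitude at most $4k\hat Y\,n_i|a_e|/r_i$. It therefore contributes an error of at most $24k\delta\,n_i|a_e|\sqrt{\eta\hat Y}/r_i$.

These two parts together contribute at most $24k\delta\,\hat\ell_e$. We have also shown that neither term of $\nu_i$ falls below half of its snapshot value, which is the claim about lengths.

*The regularizer.* We have $|\xi_e(z)-\xi_e(\bar x)|\le2\Gamma/(\hat\nu_ir_i)\le2\delta\sqrt\eta$. Since $\varphi'$ is $1$-Lipschitz, the error in $\partial_eM$ is at most $2\delta\sqrt\eta\,n_i|a_e|/r_i\le2\delta\hat\ell_e$.

The total error is at most $25k\delta\,\hat\ell_e=\frac12\kappa\psi\,\hat\ell_e$. ∎

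*Proof of Theorem 2.2.* By hypothesis, $G\le Z$ at every positive circulation where $F$ is at most its starting value. By Lemma 5.1 and induction, each step preserves positivity and decreases $F$ by at least $\frac12\kappa\psi\Gamma=\eta\,n^{-o(1)}$. The bound $G\le Z$ keeps $Q_i^k$, $m_i$ and $1/m_i$ polynomially bounded, so the lengths and gradients meet the conditions of Theorem 5.1.

The hypothesis also bounds the total decrease in $F$ by $Z$. Hence the algorithm stops at some $x'$, after
$$s\le n^{o(1)}\,\big(F(x)-F(x')\big)/\eta$$
successful steps.

Consider a refresh of row $i$ other than the initial one. Since its previous refresh, the lengths on $E_i$ have been fixed, and the steps have spent more than $n_i\Gamma$ of their length on these arcs. All the steps together have length $s\Gamma$. So these refreshes make at most $s$ updates in total. Listed arcs cause $s\,n^{o(1)}$ further updates, and the running time is $(n+s)\,n^{o(1)}$.

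Finally, the last call to `step` and Lemma 5.1 show that every circulation $\Delta$ satisfies
$$\langle\nabla F(x'),\Delta\rangle\ \ge\ -\tfrac32\psi\sum_e\hat\ell_e|\Delta_e|\ \ge\ -\frac1k\sum_e\ell_e(x')|\Delta_e| .$$
Thus $x'$ is stationary. ∎
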